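\documentclass{amsart}
\usepackage{amssymb,mathtools,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{Hidden Rankings and Sharp Growth Rates in Single-Neuron Modular Addition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A ReLU neuron trained by cross-entropy on addition modulo $p$ can escape to infinity in a direction with only one active table entry. We ask what such a neuron has learned and how fast it escapes. We show that it can store any ranking of $k\le p-1$ labels, in activations that disappear when the weights are normalized. Each ranking is learned by every Clarke trajectory from an open set of initial conditions. The squared norm then has order $t^{1-1/k}\log t$, and for $k\ge2$ the excess loss has order $t^{-1/k}\log t$. These $p-1$ growth rates are the only ones possible when the limiting direction has one active entry. Finally, we prove that no trajectory is faster: on any finite data set with $p$ classes, the squared norm of a ReLU neuron is $O(t^{1-1/(p-1)}\log t)$. Modular addition attains this bound, including the logarithm.
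\end{abstract}
\maketitle

\section{Introduction}

Networks trained on modular addition are usually interpreted through the Fourier content of their weights \cite{nanda,he}. Levine \cite{levine} asked whether the normalized weights of one ReLU neuron must converge to a single frequency, and Neelakantan Memana \cite{memana} showed that they need not. In the persistent counterexample \cite[Theorem~A.1]{memana}, which that paper credits to conversations with GPT-5.6 Sol, the weights diverge while the neuron memorizes the entry $0+0=0$. The other gates in the same row and column are trapped at the kink of the ReLU. The trapping uses the assumption that only one output weight lies above the mean.

This article studies what happens when that assumption is dropped. The input weights can have exactly the same limiting direction, while some of the trapped gates become active, at widely separated scales. The neuron uses these scales to record an ordering of the labels. Keeping the scales apart forces the weights to grow like a power of time.

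This differs from the familiar rates for cross-entropy. The norm of a linear classifier grows logarithmically on separable data \cite{soudry}, and at most logarithmically in logistic regression on arbitrary data \cite{ji}. For a two-layer homogeneous network that fits its data, Lyu and Li \cite{lyu} proved $\norm{\theta(t)}^2\asymp\log t$. A single neuron cannot fit the addition table, so their theorem does not apply here. Kranz, Gallon, Dereich and Jentzen \cite{kranz} study divergent flows of smooth networks without a fitting hypothesis. They use the general bound $\norm{\theta(t)}^2=O(t)$ and report apparently logarithmic growth in experiments. Do, Jentzen and Kuckuck \cite{do} recently proved finite spherical length, and hence convergence in direction, for gradient trajectories of definable potentials. Our question concerns the rate of escape and the information that the direction omits. We know of no earlier determination of the possible rates for a multiclass neuron that does not fit its data.

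We borrow the decomposition into cross and off-cross gates, and the idea of sliding along kinks, from \cite{memana}. The balance invariant is due to Du, Hu and Lee \cite{du}. Sequences with $\norm\theta\norm{\dot\theta}\to0$ are a standard tool for divergent flows; see \cite{kranz}. Lemma~\ref{lem:length} is a nonsmooth instance of the talweg bound of Kurdyka and D'Acunto \cite{kurdyka,dacunto}; see also \cite{josz}.

\subsection{The problem}
Let $p\ge5$ be prime and $C_p=\mathbb Z/p\mathbb Z$. The parameters are $\theta=(u,v,w)$, with $u,v,w\in\R^{C_p}$. The table entry $(a,b)$ has \emph{label} $a+b$. Its \emph{gate}, \emph{activation} and \emph{prediction} are
\[
z_{ab}=u(a)+v(b),\qquad h_{ab}=\max\{z_{ab},0\},\qquad
\pi^{ab}(c)=\frac{e^{h_{ab}w(c)}}{\sum_{c'}e^{h_{ab}w(c')}} .
\]
The entry is \emph{active} if $z_{ab}>0$. The loss is
\[
\mathcal L(\theta)=-\frac1{p^2}\sum_{a,b}\log\pi^{ab}(a+b).
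\]
A \emph{Clarke trajectory} is a locally absolutely continuous solution on $[0,\infty)$ of $\dot\theta\in-\partial_C\mathcal L(\theta)$, where $\partial_C$ is the generalized gradient of \cite{clarke}. One exists from every initial condition. The loss decreases along it to a limit $\mathcal L_\infty$. Constants in $O$, $\lesssim$ and $\asymp$ may depend on $p$ and on the trajectory, and $f\ll g$ means $f/g\to0$.

\begin{definition}
A Clarke trajectory \emph{concentrates} if, as $t\to\infty$,
\[
\norm\theta\to\infty,\qquad \liminf\frac{h_{00}}{\norm\theta}>0,\qquad
\frac{h_{ab}}{\norm\theta}\to0\quad\text{for }(a,b)\ne(0,0).
\]
\end{definition}

After a translation of the table, this covers every divergent trajectory whose limiting direction has exactly one active entry. In particular it covers the persistent trajectories of \cite{memana}.

\begin{problem}
Does a concentrating trajectory learn only one entry of the table? How fast can it diverge, and can any other trajectory diverge faster?
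\end{problem}

Our first theorem gives a negative answer to the first question. Put $\eta=(\frac12,-\frac12,\dots,-\frac12)\in\R^{C_p}$, with the positive coordinate at $0$.

\begin{theorem}[Every ranking is learned]\label{thm:rank}
Let $1\le k\le p-1$, let $c_1=0,c_2,\dots,c_k$ be distinct labels, and put $S=\{c_1,\dots,c_k\}$. There is a nonempty open set of initial conditions, each having $(0,0)$ as its only active entry, from which every Clarke trajectory has the following properties.
\begin{enumerate}[(i)]
\item For $1\le j\le k$, the predictions at $(0,c_j)$ and $(c_j,0)$ converge to the uniform law on $\{c_1,\dots,c_j\}$. All other entries are eventually not active. Thus
\[
p^2\mathcal L_\infty=(p^2-2k+1)\log p+2\log k!.
\]
\item The trajectory concentrates, and
\[
\frac{\theta(t)}{\norm{\theta(t)}}\longrightarrow
\left(\frac{\eta}{\sqrt p},\ \frac{\eta}{\sqrt p},\ \sqrt{\frac{p}{2k(p-k)}}\Bigl(\one_S-\frac kp\one\Bigr)\right).
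\]
\item As $t\to\infty$,
\begin{equation}\label{eq:rates}
\norm{\theta(t)}^2\asymp t^{1-1/k}\log t,
\qquad\text{and, if }k\ge2,\qquad
\mathcal L(\theta(t))-\mathcal L_\infty\asymp t^{-1/k}\log t .
\end{equation}
\end{enumerate}
\end{theorem}

Each of these outcomes therefore has positive probability under Gaussian initialization. For $k=1$, parts (i) and (ii) are the behavior found in \cite{memana}. The next two theorems show that the list of rates is complete for concentrating trajectories, and that its last member is extremal among all trajectories.

\begin{theorem}[No other rates]\label{thm:class}
Every concentrating Clarke trajectory satisfies \eqref{eq:rates} for some integer $1\le k\le p-1$. Moreover, all predictions converge along some sequence of times tending to infinity. Apart from the uniform law on $C_p$, their limits are exactly the uniform laws on a chain of $k$ sets
\begin{equation}\label{eq:chain}
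\{0\}=S_1\subsetneq S_2\subsetneq\dots\subsetneq S_k\subsetneq C_p .
\end{equation}
\end{theorem}

\begin{theorem}[Sharp speed limit]\label{thm:speed}
Every Clarke trajectory satisfies
\[
\norm{\theta(t)}^2=O\bigl(t^{1-1/(p-1)}\log t\bigr).
\]
More precisely, let $1\le k\le p-1$ and $\kappa>0$. Suppose that the largest output weight exceeds the $(k+1)$st largest by at least $\kappa\norm{\theta(t)}$ whenever $\norm{\theta(t)}$ is sufficiently large. Then $\norm{\theta(t)}^2=O(t^{1-1/k}\log t)$.

Both assertions hold for any integer $p\ge2$, any finite set of inputs $\nu_i\in\R^n$ with labels in $p$ classes, and the neuron $\theta=(\omega,w)$ with logits $\max\{\ip\omega{\nu_i},0\}\,w$.
\end{theorem}

By Theorem~\ref{thm:rank}, the bound is attained for every $k$.

\begin{remark}[What normalization loses]
The direction in Theorem~\ref{thm:rank} depends only on the set $S$, so it is shared by $(k-1)!$ different limiting predictors. Along the ray in that direction the loss tends to $((p^2-1)\log p+\log k)/p^2$. This increases with $k$, whereas the true limit $\mathcal L_\infty$ decreases with $k$.
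\end{remark}

\begin{remark}[The mechanism]
An entry whose label has the $j$th largest output weight has loss at least $\log j$. To approach this value, its activation must be large enough to suppress the lower labels and small enough not to distinguish the top $j$. The first requirement leaves an exponentially small error, but the second leaves an error linear in the activation. The resulting $k-1$ separations of scale share a total range of order $\norm\theta^2$. This suggests an excess loss of $\norm\theta^{-2/(k-1)}$, up to logarithms, which Section~\ref{sec:class} confirms.
\end{remark}

\begin{remark}[Scope]
All results concern continuous time. We do not estimate the Gaussian measure of the basins beyond positivity. For trajectories that do not concentrate, we prove only the upper bounds of Theorem~\ref{thm:speed}.
\end{remark}

\section{Gaps, derivatives and invariants}\label{sec:prelim}

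We work with $F=p^2\mathcal L$, which only rescales time. Write $R=\norm\theta$, and let $\mu$ be the mean of $w$. The \emph{gap} of a label is $d(c)=\max w-w(c)$, and the sorted gaps are $0=d_1\le d_2\le\dots\le d_p$. An entry with activation $h$ and label $y$ has prediction $\pi$, loss $\ell$ and slope $g=\partial_h\ell$ given by
\begin{equation}\label{eq:entry}
\pi(c)=\frac{e^{-hd(c)}}{Z},\qquad \ell=h\,d(y)+\log Z,\qquad g=d(y)-\sum_c\pi(c)d(c),
\end{equation}
where $Z=\sum_ce^{-hd(c)}\in[1,p]$. In particular $h\,d(y)\le F$. The function $\varphi(s)=se^{-s}$ decreases on $[1,\infty)$. Writing $g=\sum_c\pi(c)(d(y)-d(c))$, we therefore get
\begin{equation}\label{eq:glower}
g\ge d_j/p-p\,d_{j+1}e^{-hd_{j+1}}\qquad\text{if }d(y)=d_j\text{ and }hd_{j+1}\ge1 .
\end{equation}

Let $\nu_{ab}=(e_a,e_b)$, so that $z_{ab}=\ip{(u,v)}{\nu_{ab}}$. Let $G(\theta)$ be the set of vectors $\xi$ of the form
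\begin{equation}\label{eq:xi}
(\xi_u,\xi_v)=\sum_{a,b}\sigma_{ab}\,g_{ab}\,\nu_{ab},\qquad
\xi_w=\sum_{a,b}h_{ab}(\pi^{ab}-e_{a+b}),
\end{equation}
where $\sigma_{ab}\in[0,1]$ equals $1$ if $z_{ab}>0$ and $0$ if $z_{ab}<0$. The chain rule \cite[Theorem~2.3.9]{clarke} gives $\partial_CF\subset G$. Along an absolutely continuous curve, $\dot z_{ab}=0$ almost everywhere on $\{z_{ab}=0\}$. Hence, for almost every time along any such curve,
\begin{equation}\label{eq:chainrule}
\dot F=\ip{\xi}{\dot\theta}\qquad\text{for all }\xi\in G(\theta).
\end{equation}
Along a Clarke trajectory we put $\xi=-\dot\theta$. Then $\dot F=-\norm\xi^2$, and Cauchy--Schwarz gives $R^2\lesssim1+t$.

By \eqref{eq:xi}, both $\ip{(u,v)}{(\xi_u,\xi_v)}$ and $\ip w{\xi_w}$ equal $\sum h_{ab}g_{ab}$. Also $\sum\xi_w=0$ and $\sum\xi_u=\sum\xi_v$. Thus
\begin{equation}\label{eq:invariants}
\norm u^2+\norm v^2-\norm w^2,\qquad \mu,\qquad \sum_au(a)-\sum_bv(b)
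\end{equation}
are conserved. Consequently $d_p\asymp\norm w\asymp\norm{(u,v)}\asymp R$ whenever $R$ is large. Summing $\xi_w$ over the complement of a set $P$ of labels gives
\begin{equation}\label{eq:cut}
\Bigl|\sum_{a+b\in P}h_{ab}\,\pi^{ab}(P^c)-\sum_{a+b\notin P}h_{ab}\,\pi^{ab}(P)\Bigr|\le\sqrt p\,\norm\xi .
\end{equation}

The \emph{cross} entries are $(0,c)$ and $(c,0)$ with $c\ne0$. The \emph{off-cross} entries have $a,b\ne0$, and their gates satisfy $z_{ab}=z_{a0}+z_{0b}-z_{00}$. Put
\begin{equation}\label{eq:rho}
x=z_{00},\qquad A=-g_{00},\qquad
\rho=\ip\eta u+\ip\eta v=\frac p2x-\frac12\sum_{c\ne0}(z_{0c}+z_{c0}).
\end{equation}
Suppose that $x>0$ and all off-cross gates are negative. For $c\ne0$, the coordinate $\xi_v(c)$ then involves only the entry $(0,c)$, and similarly for $\xi_u(c)$. Moreover $\eta(a)+\eta(b)$ vanishes on cross entries. In this situation, therefore,
\begin{equation}\label{eq:cross}
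|g|\le\norm\xi\ \text{ for every active cross entry},\qquad\text{and}\qquad\dot\rho=A .
\end{equation}

The following bound is proved in the appendix.

\begin{lemma}\label{lem:length}
There is a constant $C=C(p)$ such that, for every $r>0$, every arc of a Clarke trajectory contained in $\{\norm\theta\le r\}$ has length at most $Cr$.
\end{lemma}

\section{Proof of Theorem \ref{thm:rank}}

For $1\le j\le k$, call $(0,c_j)$ and $(c_j,0)$ the \emph{listed entries of rank $j$}. There is one of rank $1$, and there are two of each other rank. Call the remaining cross entries \emph{unlisted}. In this section put
\[
F_k=(p^2-2k+1)\log p+2\log k!,\qquad E=F-F_k,\qquad \gamma(c)=\mu-w(c).
\]

\subsection{A trapping region}
Let $\Omega$ be the open set on which
\begin{enumerate}[(a)]
\item $w(c_1)>\dots>w(c_k)>\mu$;
\item $0<\gamma(c)<2\gamma(c')$ for all $c,c'\notin S$;
\item every off-cross gate is negative;
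\item $E<p^{-4}$.
\end{enumerate}
Consider a point of $\overline\Omega$. Off-cross entries have loss $\log p$. The loss of an unlisted entry with label $c$ is convex in $h$, with slope $\gamma(c)\ge0$ at $h=0$. So it has $\ell\ge\log p$ and $g\ge\gamma(c)$. A listed entry of rank $j$ has
\[
e^{\ell}=\sum_ie^{h(d_j-d_i)}\ge j+hd_j+\sum_{i>j}e^{-h(d_i-d_j)},
\]
and so $\ell\ge\log j$. These lower bounds for the losses add up to $F_k$. Each is therefore exceeded by at most $E$, and a listed entry of rank $j$ satisfies
\begin{equation}\label{eq:trap}
hd_j+\sum_{i>j}e^{-h(d_i-d_j)}\le j(e^E-1)\le2pE\le2p^{-3}.
\end{equation}
It follows that
\begin{equation}\label{eq:sep}
h(d_{j+1}-d_j)\ge1,\qquad d_j\le2pE\,d_{j+1},\qquad\text{and}\qquad h\le2pE\,x\ \text{ if }j\ge2 .
\end{equation}
The last inequality uses $hd_2\le2pE$ and $xd_2\ge1$.

\begin{lemma}\label{lem:trap}
A Clarke trajectory that starts in $\Omega$ with all unlisted gates nonpositive stays in $\Omega$, and those gates stay nonpositive. The diameter of $\{w(c):c\notin S\}$ is nonincreasing.
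\end{lemma}

\begin{proof}
We argue up to the first exit from $\Omega$. By (a), $w(0)-\mu\le\sum_{c\notin S}\gamma(c)$. Hence (b) gives $d_p\le2p\gamma(c)$ for every $c\notin S$. By \eqref{eq:entry} and \eqref{eq:trap}, listed entries have $-g\le2p^{-3}d_p$. Unlisted entries have $g>0$. So if $c\notin S$ and $z_{0c}>0$, then
\[
\dot z_{0c}=-g_{0c}-\sum_b\sigma_{0b}g_{0b}\le-2\gamma(c)+2p^{-2}d_p<0 .
\]
Thus $z_{0c}$ cannot become positive, and the same holds for $z_{c0}$.

No active entry has a label $c\notin S$, so $\dot\gamma(c)=\sum h_{ab}\pi^{ab}(c)$. This is nonnegative, and it is smaller for labels with larger $\gamma(c)$. Hence $\min_{S^c}\gamma$ is nondecreasing and $\max_{S^c}\gamma-\min_{S^c}\gamma$ is nonincreasing. Condition (b) therefore still holds at a finite exit time, and so does (d). At that time \eqref{eq:sep} gives $d_1<\dots<d_{k+1}$ and
\[
w(c_k)-\mu=\frac1p\sum_id_i-d_k\ge\Bigl(\frac1p-\frac2{p^3}\Bigr)d_{k+1}>0,
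\]
which is (a). It also bounds each off-cross gate by $(4p^{-3}-1)x<0$, which is (c). So there is no exit.
\end{proof}

\subsection{The limiting predictions and direction}

\begin{lemma}\label{lem:limit}
A trajectory as in Lemma~\ref{lem:trap} satisfies parts \textup{(i)} and \textup{(ii)} of Theorem~\ref{thm:rank}.
\end{lemma}

\begin{proof}
Let $Q_j$ be the sum of $hd_j+\varphi(hd_{j+1})$ over the listed entries of rank $j$. Apply \eqref{eq:cut} with $P=\{c_1,\dots,c_j\}$ and multiply by $d_{j+1}$. For an entry of rank $j$ this gives
\[
\varphi(hd_{j+1})\lesssim\sum_{j<i\le k}Q_i+R\norm\xi .
\]
By \eqref{eq:glower} and \eqref{eq:cross}, we also have $hd_j\lesssim\varphi(hd_{j+1})+R\norm\xi$; this is trivial for $j=1$. Downward induction on $j$ yields $Q_j\lesssim R\norm\xi$ for all $j$. Since $hd_{j+1}\ge1$, the loss of an entry of rank $j$ is at most $\log j+hd_j+p\,\varphi(hd_{j+1})$. Hence $0\le E\lesssim R\norm\xi$, and
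\[
-\dot E=\norm\xi^2\gtrsim E^2/(1+t).
\]
So $E\to0$. Now \eqref{eq:trap} proves (i). It also gives $xd_2\to\infty$, whence $R\to\infty$. By \eqref{eq:sep}, the listed cross gates are $o(x)$ and $d_k=o(d_{k+1})$. Since $\mu$ is constant and the weights outside $S$ have bounded diameter,
\begin{equation}\label{eq:wlimit}
w=d_{k+1}\Bigl(\one_S-\frac kp\one+o(1)\Bigr).
\end{equation}

It remains to treat $u$ and $v$. Let $\alpha(t)$ be the coordinate $u(0)$ at time $t$, and let $\alpha^*(t)=\max_{s\le t}\alpha(s)$. For $c\notin S$, the coordinate $v(c)$ is nonincreasing, is at most $-\alpha$, and moves only when it equals $-\alpha$. It is therefore the minimum of its initial value and $-\alpha^*$. For $2\le j\le k$ we have $v(c_j)=-\alpha+o(x)$. The last invariant in \eqref{eq:invariants} shows that $u(0)-\sum_{c\ne0}v(c)$ differs from $\rho$ by a constant. Consequently
\begin{equation}\label{eq:record}
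k\alpha+(p-k)\alpha^*=\rho+o(x)+O(1).
\end{equation}
The same relation holds for the coordinate $v(0)$.

By \eqref{eq:rho}, $0<x\lesssim\rho$ for large $t$. Also $\dot\rho=A>0$, because $0$ is the top label. If $\rho$ were bounded, then \eqref{eq:record} at the times when $\alpha=\alpha^*$ would bound $\alpha^*$, and hence $\alpha$. Likewise $v(0)$ would be bounded. All of $(u,v)$ would then be bounded, which is false. Thus $\rho\uparrow\infty$, and \eqref{eq:record} gives $p\alpha^*\ge(1-o(1))\rho$.

Choose $s\le t$ with $\alpha(s)=\alpha^*(t)$. Then $s\to\infty$ with $t$, and \eqref{eq:record} at time $s$ gives $p\alpha^*(t)\sim\rho(s)\le\rho(t)$. So $\alpha^*\sim\rho/p$, and then $\alpha\sim\rho/p$. The same holds for $v(0)$. Therefore $u$ and $v$ both equal $(2\rho/p)(\eta+o(1))$. Together with \eqref{eq:wlimit} and $\norm{(u,v)}\sim\norm w$, this proves (ii).
\end{proof}

\subsection{From one active entry into the trap}
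For large $N$, define $\theta^\circ$ as follows. Set $w^\circ(0)=0$, set $w^\circ(c_j)=-N^{2j}$ for $2\le j\le k$, and set $w^\circ(c)=-N^{2k+2}$ for $c\notin S$. Choose $u^\circ,v^\circ$ so that the listed gates of rank $j$ equal $N^{-2j-1}$ and the unlisted gates equal $-1$. An entry of rank $j$ has $hd_j\le1/N$ and $hd_{j+1}=N$, so $F(\theta^\circ)\to F_k$ as $N\to\infty$. Let
\[
K=\bigl\{\theta:\ \norm{(u,v)-(u^\circ,v^\circ)}\le N^{-4},\ \norm{w-w^\circ}\le1\bigr\}.
\]
For large $N$, every $\theta\in K$ satisfies (a)--(c), has $x>0$ and negative unlisted gates, and satisfies $F(u^\circ,v^\circ,w)\le F_k+\frac12p^{-4}$. If $k=1$, a small neighborhood of $\theta^\circ$ already meets the hypotheses of Lemma~\ref{lem:trap}. Assume $k\ge2$.

Obtain $\theta^*$ from $\theta^\circ$ by lowering $u(c_j)$ and $v(c_j)$, for $2\le j\le k$, until the listed cross gates vanish. Then $\norm{\theta^*-\theta^\circ}=O(N^{-5})$. Let $U$ be the set of points at distance less than $\iota$ from $\theta^*$ whose listed cross gates are negative. It is open and nonempty. For small $\iota$, the only active entry on $U$ is $(0,0)$.

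On a fixed neighborhood of $\theta^*$, every listed entry has $g<0$, and $A$ is bounded below by a positive constant. There every listed cross gate increases at rate at least $A$, whatever the coefficients $\sigma_{ab}$. Speeds are bounded. So, for small $\iota$, every trajectory from $U$ reaches a point within $O_N(\iota)$ of $\theta^*$ at which all listed gates are positive.

These gates stay positive while the trajectory is in $K$. Indeed, a listed cross entry with a sufficiently small positive gate has $-g\ge\frac12(w(c_k)-\mu)\gtrsim N^{2k+2}$. Every listed entry has $g\le d_k\lesssim N^{2k}$. Hence the small gate increases.

The points $(u,v)$ and $(u^\circ,v^\circ)$ now have the same gate signs, and $F(\cdot,\cdot,w)$ is smooth and convex on the region with those signs. As long as $\theta\in K$ and $E\ge p^{-4}$, we get
\[
\frac{d}{dt}\,\frac12\norm{(u,v)-(u^\circ,v^\circ)}^2\le F(u^\circ,v^\circ,w)-F(u,v,w)\le-\frac12p^{-4}.
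\]
This can last only for a time $O(N^{-10})$, during which $\norm{\dot w}=O(N^{-3})$. The trajectory therefore reaches $E<p^{-4}$ before leaving $K$. At that moment Lemma~\ref{lem:trap} applies, and Lemma~\ref{lem:limit} gives (i) and (ii).

Finally, the trajectory concentrates, and its predictions have exactly $k$ limits other than the uniform law on $C_p$. Part (iii) thus follows from Theorem~\ref{thm:class}, whose proof does not use the present section. \qed

\section{Proof of Theorem \ref{thm:class}}\label{sec:class}

Fix a concentrating trajectory. For large $t$ we have $x\asymp R$, the cross activations are $o(x)$, and so the off-cross gates are negative. Hence \eqref{eq:cross} applies, and $\rho\asymp R$ by \eqref{eq:rho}. Put $F_\infty=\lim F$ and $E=F-F_\infty$. We have $E>0$, since otherwise the trajectory would stop. For $0<E<1$ define
\[
\Phi_k(E)=\frac{\log^k(1/E)}{E^{k-1}},\qquad
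\widehat E=\begin{cases}E\log(1/E)&\text{if }F_\infty=(p^2-1)\log p,\\ E&\text{otherwise.}\end{cases}
\]
A time at which the differential inclusion holds is \emph{slow} if $R\norm\xi\le E^{2/3}$, and \emph{fast} otherwise. We first describe the neuron at slow times, and then show that fast times can be neglected.

\subsection{The neuron at slow times}

\begin{lemma}\label{lem:slow}
Every sequence of slow times tending to infinity has a subsequence along which the following statements hold, for some integer $1\le k\le p-1$.
\begin{enumerate}[(i)]
\item The predictions converge. Their limits other than the uniform law on $C_p$ are exactly the uniform laws on a chain \eqref{eq:chain}. Moreover, $k=1$ if and only if $F_\infty=(p^2-1)\log p$.
\item $xA\asymp\widehat E$.
\item One of the gaps, denoted by $D$, satisfies $xA\lesssim D\norm\xi$ and $xD\asymp\Phi_k(E)$.
\end{enumerate}
The implied constants may depend on the subsequence.
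\end{lemma}

\begin{proof}
Taking $P=\{0\}$ in \eqref{eq:cut} gives $x(1-\pi^{00}(0))=o(x)$. Thus $0$ is the unique top label and $xd_2\to\infty$. In particular
\[
\norm\xi\ll1/R\ll d_2 .
\]
Pass to a subsequence on which the order of the labels and the set of active entries are fixed, and all ratios of nonzero gaps converge in $[0,\infty]$. Put $B_1=\{0\}$, and group the other labels into blocks $B_2,\dots,B_m$ of comparable gaps. If $D_i$ is the least gap in $B_i$, we may number the blocks so that $D_2\ll\dots\ll D_m\asymp R$. Put $S_i=B_1\cup\dots\cup B_i$. An entry has \emph{level} $i$ if it is active and its label lies in $B_i$. Let $M_i$ be the largest activation at level $i$, with $M_i=0$ if the level is empty.

\smallskip
\emph{Step 1: the occupied levels.}
An entry of level $i\ge2$ has $hD_i\le F=O(1)$. By \eqref{eq:entry} and \eqref{eq:cross}, it also has $\sum_c\pi(c)d(c)\asymp D_i$. If $i<m$, it follows that
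\begin{equation}\label{eq:level}
D_{i+1}e^{-hD_{i+1}}\lesssim D_i,\qquad hD_{i+1}\to\infty,\qquad h\gg1/R\gg\norm\xi .
\end{equation}
The last two statements also hold at level $1$.

For $c\ne0$ let $H(c)=h_{0c}+h_{c0}$, so that $\xi_w(c)=\sum h_{ab}\pi^{ab}(c)-H(c)$. An entry of level $i\ge2$ gives probability $\gtrsim1$ to every label in $S_i$. Therefore
\begin{equation}\label{eq:H}
H(c)+\norm\xi\gtrsim M_i\qquad\text{for }c\in S_i\setminus\{0\}.
\end{equation}
A label with gap $d_p$ has no active entry, since such an entry would have $g\ge d_p/p\gg\norm\xi$. Hence \eqref{eq:H} gives $M_m\lesssim\norm\xi$.

Let $k$ be the largest index below $m$ with $M_k>0$. By \eqref{eq:level} and \eqref{eq:H}, all the levels $1,\dots,k$ are occupied. For the same reason, if $2\le i\le k$, a label with the largest gap in $B_i$ has an entry with activation $h_i\asymp M_i$. Put $h_1=x$. For $i<k$ we have $M_{i+1}\lesssim1/D_{i+1}\ll M_i$.

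\smallskip
\emph{Step 2: comparison of the levels.}
For $i\le k$, let $T_i$ be the sum of $\varphi(hD_{i+1})$ over the entries of level $i$. Suppose $i\ge2$. By \eqref{eq:level}, $T_i\lesssim M_iD_i$. The entry chosen in Step 1 has $|g|\ll D_i$, so \eqref{eq:glower} gives $\varphi(h_iD_{i+1})\gtrsim h_iD_i$. Thus
\begin{equation}\label{eq:Ti}
T_i\asymp\varphi(h_iD_{i+1})\asymp h_iD_i\qquad(2\le i\le k).
\end{equation}

For $1\le i\le k$, apply \eqref{eq:cut} with $P=S_i$ and multiply by $D_{i+1}$. The first sum becomes comparable to the sum of $\varphi(hD_{i+1})$ over levels $1,\dots,i$. At a level $i'<i$ we have $\varphi(hD_{i+1})\ll\varphi(hD_{i'+1})$, because $hD_{i'+1}\ge1$ and $D_{i+1}\gg D_{i'+1}$. The first sum is therefore comparable to
\[
T_i+o(T_1+\dots+T_{i-1}).
\]
If $i<k$, the second sum is comparable to $M_{i+1}D_{i+1}\asymp T_{i+1}$, which dominates the error $D_{i+1}\norm\xi$. If $i=k$, the second sum is $O(D_{k+1}\norm\xi)$. Put $T=T_1$ and $D=D_{k+1}$. Induction on $i$ gives
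\begin{equation}\label{eq:T}
T\asymp T_2\asymp\dots\asymp T_k\lesssim D\norm\xi\to0 .
\end{equation}
Also $xA=\sum_cx\,d(c)\pi^{00}(c)\asymp T$. Since $\varphi(h_iD_{i+1})\asymp T$ and $h_iD_{i+1}\to\infty$, we have $h_iD_{i+1}\sim\log(1/T)$ for $1\le i\le k$. Hence
\begin{equation}\label{eq:product}
xD=\frac{\prod_{i=1}^kh_iD_{i+1}}{\prod_{i=2}^kh_iD_i}\asymp\Phi_k(T).
\end{equation}

\smallskip
\emph{Step 3: the loss.}
By \eqref{eq:entry}, $\ell=\Ent(\pi)+hg$, where $\Ent$ is Shannon entropy. Consider an entry of level $2\le i\le k$, and put $\tau=\pi(S_i^c)\asymp e^{-hD_{i+1}}$. Its logits vary by $O(T)$ on $S_i$. So its prediction tends to the uniform law on $S_i$, and its entropy conditional on $S_i$ is $\log|S_i|-O(T^2)$. Moreover $|hg|\lesssim T\norm\xi/D_i=o(T)$. The chain rule for entropy gives
\[
\ell=\log|S_i|+(1+o(1))\,\tau\log(1/\tau)+o(T).
\]
Since $\tau\log(1/\tau)\asymp\varphi(hD_{i+1})$, the sum of $\ell-\log|S_i|$ over level $i$ is positive and comparable to $T$.

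The entry $(0,0)$ has loss comparable to $e^{-xD_2}\asymp T/\log(1/T)$. An entry of level $m$ has $hd_p\lesssim R\norm\xi\le E^{2/3}$ and $|hg|\lesssim\norm\xi^2$. Its prediction tends to the uniform law on $C_p$, and its loss is $\log p+O(E^{4/3})$. Every remaining entry has loss $\log p$.

The constant terms in these expressions must add up to $F_\infty$. This proves (i). Subtracting them and absorbing $O(E^{4/3})$ gives $E\asymp T$ if $k\ge2$, and $E\asymp T/\log(1/T)$ if $k=1$. In both cases $T\asymp\widehat E$ and $\Phi_k(T)\asymp\Phi_k(E)$. Now (ii) and (iii) follow from $xA\asymp T$, \eqref{eq:T} and \eqref{eq:product}.
\end{proof}

\subsection{From slow times to all times}
Part (ii) of the lemma holds on a subsequence of every sequence. It therefore holds with uniform constants at all late slow times. At these times
\begin{equation}\label{eq:clock}
\frac{d}{dt}\log\rho=\frac A\rho\asymp\frac{\widehat E}{R^2}.
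\end{equation}
At fast times $1/R<\norm\xi E^{-2/3}$, so for large $t$
\[
\Bigl|\frac d{dt}\log\rho\Bigr|\lesssim\frac{\norm\xi}R\le-\dot E\,E^{-2/3},\qquad
\frac{\widehat E}{R^2}\le-\dot E\,E^{-1/3}\log(1/E).
\]
Both right-hand sides are integrable up to $t=\infty$.

For large $n$, let $t_n$ be the first time at which $\rho=2^n$, and let $I_n=[t_n,t_{n+1}]$. The function $\log\rho$ increases at slow times, and its variation over the fast times of $I_n$ tends to zero. Hence $R\asymp\rho\asymp2^n$ on $I_n$, and the integral of $A/\rho$ over the slow times of $I_n$ tends to $\log2$. By \eqref{eq:clock} and the second estimate at fast times,
\begin{equation}\label{eq:window}
\int_{I_n}\widehat E\,dt\asymp4^n .
\end{equation}

Lemma~\ref{lem:length} gives $\int_{I_n}\norm\xi/\rho\,dt=O(1)$. There are consequently slow times $s_n\in I_n$ at which $A\gtrsim\norm\xi$, uniformly in $n$. Apply Lemma~\ref{lem:slow} to any subsequence of $(s_n)$. The first inequality in (iii) forces $D\gtrsim x$, so $xD\asymp4^n$. As the subsequence was arbitrary, there are integers $1\le k_n\le p-1$ with
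\[
\Phi_{k_n}(E(s_n))\asymp4^n
\]
uniformly for large $n$.

Each $\Phi_k$ is decreasing, and $\Phi_{k+1}(E)/\Phi_k(E)\to\infty$ as $E\to0$. Since $E(s_{n+1})\le E(s_n)$, the inequality $k_{n+1}>k_n$ is impossible for large $n$. Thus $k_n$ is eventually equal to a constant $k$. The integer produced by Lemma~\ref{lem:slow} from $(s_n)$ must be this $k$, which proves the assertion about predictions. Comparing a time $t\in I_n$ with $s_{n-1}$ and $s_{n+1}$ gives
\[
\Phi_k(E(t))\asymp4^n\qquad(t\in I_n).
\]

If $k=1$, then $\log(1/E)\asymp4^n$ on $I_n$, and \eqref{eq:window} gives $\log|I_n|\asymp4^n$. Hence $\log t\asymp4^n\asymp R^2$ for $t\in I_n$.

If $k\ge2$, then $\widehat E=E\asymp(n^k4^{-n})^{1/(k-1)}$ on $I_n$, and \eqref{eq:window} gives $|I_n|\asymp(4^n/n)^{k/(k-1)}$. These lengths grow geometrically, so $t\asymp(4^n/n)^{k/(k-1)}$ and $n\asymp\log t$ for $t\in I_n$. Therefore
\[
R^2\asymp4^n\asymp t^{1-1/k}\log t,\qquad E\asymp4^n/t\asymp t^{-1/k}\log t .
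\]
This proves Theorem~\ref{thm:class}. \qed

\section{Proof of Theorem \ref{thm:speed}}

By the balance invariant, $\frac d{dt}R^2=-4\ip w{\xi_w}$. The next lemma shows that a large ratio between consecutive gaps lets us replace $w$, in this inner product, by a much shorter vector.

\begin{lemma}\label{lem:radial}
There is $C=C(p)$ with the following property. If $\xi\in G(\theta)$, $\Lambda\ge\max\{1,F(\theta)\}$ and $d_{j+1}>0$, then
\[
|\ip w{\xi_w}|\le C\Bigl(d_j+\frac\Lambda{d_{j+1}}\Bigr)\norm\xi+C\Lambda\Bigl(\frac{d_j}{d_{j+1}}+e^{-\Lambda}\Bigr).
\]
\end{lemma}

\begin{proof}
Put $\tau=\Lambda/d_{j+1}$, and let $P$ consist of the top $j$ labels. Let $\psi'$ be the orthogonal projection of $(u,v)$ onto the span of those $\nu_{ab}$ with $|z_{ab}|\le\tau$. Put $\zeta_{ab}=\ip{\psi'}{\nu_{ab}}$. Then $\zeta_{ab}=z_{ab}$ whenever $|z_{ab}|\le\tau$. A vector in the span of a family is controlled by its inner products with that family, and only finitely many families occur. Hence $\norm{\psi'}\le C\tau$, and $|\zeta_{ab}|\le C\tau$ for every entry. The vector $\psi=(\psi',-d\one_P)$ has norm at most $C(\tau+d_j)$.

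For each entry split $g=g'+g''$, where $g'=\sum_{c\in P}(\one_{c=y}-\pi(c))\,d(c)$. Then $|g'|\le d_j$. By \eqref{eq:xi}, with sums taken over entries,
\[
\ip\psi\xi=\sum_{h\le\tau}hg+\sum_{h>\tau}\zeta g+\sum hg' .
\]
Entries at the kink contribute nothing, because they have $\zeta=0$. Since $\ip w{\xi_w}=\sum hg$, we obtain
\[
\ip w{\xi_w}-\ip\psi\xi=\sum_{h>\tau}(h-\zeta)g''-\sum_{h>\tau}\zeta g'-\sum_{h\le\tau}hg' .
\]
The last two sums are at most $C\tau d_j$ in absolute value. If $h>\tau$, then $hd(c)>\Lambda$ for every $c\notin P$, whereas $hd(y)\le F\le\Lambda$. Hence $y\in P$, and
\[
|(h-\zeta)g''|\le C\sum_{c\notin P}\varphi(hd(c))\le Cp\,\Lambda e^{-\Lambda}.
\]
Cauchy--Schwarz applied to $\ip\psi\xi$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:speed}]
Since $d_p\asymp R$ for large $R$, the hypothesis of the second assertion always holds with $k=p-1$. So it suffices to prove that assertion. Fix a small $0<\varepsilon\le\min\{1,\kappa/2\}$. Suppose that $r=\norm{\theta(t)}$ is large. Choose an interval $I\subset[0,t]$ on which the norm passes from $r/2$ to $r$ and stays between these values. Define $\Lambda>0$ by
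\begin{equation}\label{eq:Lambda}
\Lambda e^{(k-1)\Lambda}=\varepsilon^2r^2 .
\end{equation}
For large $r$ we have $\Lambda\ge\max\{1,F(\theta(0))\}$. Introduce the thresholds
\[
b_j=\frac{\Lambda}{\varepsilon r}\,e^{(j-1)\Lambda}\qquad(1\le j\le k),
\]
so that $b_k=\varepsilon r$.

At each time in $I$ we have $d_{k+1}\ge\kappa r/2\ge b_k$. Let $j$ be the least index with $d_{j+1}\ge b_j$. Either $j=1$ and $d_j=0$, or $d_j<b_{j-1}=e^{-\Lambda}b_j$. In both cases
\[
d_j\le\varepsilon r,\qquad\Lambda/d_{j+1}\le\varepsilon r,\qquad d_j/d_{j+1}\le e^{-\Lambda}.
\]
Lemma~\ref{lem:radial} gives $|\ip w{\xi_w}|\le2C\varepsilon r\norm\xi+2C\Lambda e^{-\Lambda}$ almost everywhere on $I$. Integrating and using Lemma~\ref{lem:length}, we get
\[
r^2\le C'\bigl(\varepsilon r^2+t\Lambda e^{-\Lambda}\bigr),
\]
where $C'$ depends only on $p$. Take $\varepsilon\le1/(2C')$. Then $r^2\le2C't\Lambda e^{-\Lambda}$, and \eqref{eq:Lambda} turns this into $e^{k\Lambda}\le t$. A second use of \eqref{eq:Lambda} gives
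\[
r^2\le\varepsilon^{-2}\,t^{1-1/k}\log t .
\]

We have used only \eqref{eq:entry}, \eqref{eq:xi}, \eqref{eq:chainrule}, the first two invariants in \eqref{eq:invariants}, and Lemma~\ref{lem:length}. Their proofs need only that the gates are finitely many linear functions of the input weights. The argument therefore applies to any finite data set, with $\omega$ in place of $(u,v)$ and constants depending on the data.
\end{proof}

\appendix
\section{The length bound}

We use Wilkie's theorem that the real field with the exponential function is o-minimal \cite{wilkie}, and two standard properties of such structures \cite{vdd}. First, a definable family of nonempty sets has a definable selection. Second, for a definable family of curves there is a single integer $N$ such that the domain of each curve splits into at most $N$ points and open intervals, with every coordinate $C^1$ and monotone on each interval.

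\begin{proof}[Proof of Lemma \ref{lem:length}]
The function $F$ and the graph of $G$ are definable. That graph is closed, and $G$ is locally bounded. Let $J_r$ be the compact interval $F(\{\norm\theta\le r\})$. For $s\in J_r$, the minimum
\[
\lambda_r(s)=\min\{\norm\xi:\ \norm\theta\le r,\ F(\theta)=s,\ \xi\in G(\theta)\}
\]
is attained. Select a minimizing point $\theta=\Gamma_r(s)$ definably in $(r,s)$. The curve $\Gamma_r$ has at most $N$ smooth pieces. Their coordinates are monotone with values in $[-r,r]$, so
\[
\int_{J_r}\norm{\Gamma_r'(s)}\,ds\le6pNr .
\]
Applying \eqref{eq:chainrule} to the identity $F(\Gamma_r(s))=s$ gives $1\le\lambda_r(s)\norm{\Gamma_r'(s)}$ for almost every $s$.

Along an arc of a Clarke trajectory in the ball, $F$ is absolutely continuous and nonincreasing, and $\norm\xi\ge\lambda_r(F)$. The length of the arc is therefore
\[
\int_{\{\xi\ne0\}}\frac{-\dot F}{\norm\xi}\,dt\le\int_{J_r}\frac{ds}{\lambda_r(s)}\le6pNr .\qedhere
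\]
\end{proof}

\begin{thebibliography}{KGDJ25}

\bibitem[Cla90]{clarke} F.~H. Clarke, \emph{Optimization and nonsmooth analysis}, SIAM, 1990.

\bibitem[DK21]{dacunto} D.~D'Acunto and K.~Kurdyka, \emph{Bounding the length of gradient trajectories}, Ann. Polon. Math. \textbf{127} (2021).

\bibitem[DJK26]{do} T.~Do, A.~Jentzen and B.~Kuckuck, \emph{On the gradient conjecture at infinity: finite spherical length for gradient trajectories of definable potentials}, arXiv:2610.29211.

\bibitem[DHL18]{du} S.~S. Du, W.~Hu and J.~D. Lee, \emph{Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced}, NeurIPS, 2018.

\bibitem[HWCY26]{he} J.~He, L.~Wang, S.~Chen and Z.~Yang, \emph{On the mechanism and dynamics of modular addition: Fourier features, lottery ticket, and grokking}, arXiv:2602.16849.

\bibitem[JT18]{ji} Z.~Ji and M.~Telgarsky, \emph{Risk and parameter convergence of logistic regression}, arXiv:1803.07300.

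\bibitem[Jos23]{josz} C.~Josz, \emph{Global convergence of the gradient method for functions definable in o-minimal structures}, arXiv:2303.03534.

\bibitem[KGDJ25]{kranz} J.~Kranz, D.~Gallon, S.~Dereich and A.~Jentzen, \emph{SAD neural networks: divergent gradient flows and asymptotic optimality via o-minimal structures}, NeurIPS, 2025; arXiv:2505.09572.

\bibitem[Kur98]{kurdyka} K.~Kurdyka, \emph{On gradients of functions definable in o-minimal structures}, Ann. Inst. Fourier \textbf{48} (1998), 769--783.

\bibitem[Lev26]{levine} L.~Levine, MAIS open problem O60, as stated in \cite{memana}.

\bibitem[LL20]{lyu} K.~Lyu and J.~Li, \emph{Gradient descent maximizes the margin of homogeneous neural networks}, ICLR, 2020; arXiv:1906.05890.

\bibitem[NCL+23]{nanda} N.~Nanda, L.~Chan, T.~Lieberum, J.~Smith and J.~Steinhardt, \emph{Progress measures for grokking via mechanistic interpretability}, ICLR, 2023.

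\bibitem[NM26]{memana} G.~Neelakantan Memana, \emph{A counterexample to Fourier alignment in single-neuron modular addition}, arXiv:2608.04451.

\bibitem[SHN+18]{soudry} D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar and N.~Srebro, \emph{The implicit bias of gradient descent on separable data}, J. Mach. Learn. Res. \textbf{19} (2018).

\bibitem[vdD98]{vdd} L.~van den Dries, \emph{Tame topology and o-minimal structures}, Cambridge University Press, 1998.

\bibitem[Wil96]{wilkie} A.~J. Wilkie, \emph{Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function}, J. Amer. Math. Soc. \textbf{9} (1996), 1051--1094.

\end{thebibliography}

\end{document}
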